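\documentclass[11pt,leqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\usepackage{parskip}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\newcommand{\eps}{\varepsilon}

\title{Chattering in the time-optimal control of a three-peakon collision}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider Camassa-Holm multipeakons with a bounded force acting on each peak, and minimize the time needed to bring all the peaks to one point. For three peaks we exhibit an open set of initial data for which a time-optimal control exists and every time-optimal control switches infinitely many times. The data lie near a widely separated antipeakon-peakon pair. The two outer forces have equal bounds, and the bound on the middle force is large. Three peaks are needed for such an example: for two peaks, with any initial data and any positive bounds, every time-optimal control is bang-bang with finitely many switchings.
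\end{abstract}
\maketitle

\section{Introduction}

The Camassa-Holm equation of shallow water waves \cite{CH},
\begin{equation}\label{ch}
u_t-u_{xxt}+3uu_x-2u_xu_{xx}-uu_{xxx}=0,
\end{equation}
has weak solutions of the form
\begin{equation}\label{peakon}
u(x,t)=\sum_{i=1}^np_i(t)e^{-|x-q_i(t)|},
\end{equation}
called $n$-peakons. Their positions $q_i$ and amplitudes $p_i$ obey Hamilton's equations for $H=\frac12p^TE(q)p$, where $E(q)=[e^{-|q_i-q_j|}]$. Neighbouring peaks may meet in finite time, and this event is called a collision.

Beals, Sattinger and Szmigielski \cite{BSS} determined when collisions occur and showed that peaks of nonzero amplitude meet only in pairs. A geometric treatment of two and three peaks is given in \cite{CK}. Cie\'slak and Das \cite{CD} placed a bounded force on each peak of a two-peakon and asked for the fastest collision. Their main theorem asserts that, for opposite forces with bound at least $\frac12(p_1+p_2)^2$, the answer is a constant control. In \cite[Proposition 5.2]{CD} they propose conditions for the same conclusion in higher dimensions. There each control has its own bound, and all the position variables have to vanish at once.

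We ask how much of this no-switching picture remains when three peaks are to be brought to one point. It turns out that even finiteness of the number of switchings is lost. We start from an antipeakon and a peakon which are far apart and move away from each other at equal speeds. With equally bounded forces on these two peaks alone, a constant control is indeed optimal. We add a third force, with a large bound, at a particle between them and off the centre. Then every time-optimal control switches infinitely many times, and this persists for all nearby three-peakons. We also prove that nothing of this kind happens for two peaks, even when the forces are independent and their bounds are different.

Section 2 contains the control problem and the two theorems. In Section 3 we change variables so that the outer peaks interact only through the position of the middle one. This gives controllability from our data and the existence of optimal controls. In Section 4 we show that every optimal trajectory contains a singular arc, and that the switchings accumulate at one of its ends. Section 5 deals with two peaks. From \cite{CD} we take only the model.

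Accumulation of switchings, or chattering, was discovered by Fuller \cite{Fu}. Its link with singular arcs of order two is classical \cite{KKM,MP}. Kupka \cite{Ku} and Zelikin and Borisov \cite{ZB} showed that it is a stable phenomenon, and \cite{ZTC} studies it in a minimum time problem of mechanics. The junction theorems describe an extremal once it is known to meet a singular arc. Our main task is to prove that the global minimizers must meet one. For this we adapt the energy method for compactly supported solutions of higher order equations, see Bernis \cite{Be}. We know of no earlier example of chattering for peakons. Controllability of the full equation \eqref{ch} by a distributed force was studied by Glass \cite{Gl}.

\section{The controlled system and the main results}

Following \cite{CD}, we add $\sum_ia_i(t)\delta(x-q_i)$ to the left-hand side of \eqref{ch}. The controls $a_i$ are measurable and $|a_i|\le\alpha_i$, where $\alpha_i>0$. The motion of \eqref{peakon} is then governed by
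\begin{equation}\label{sys}
\dot q_i=\sum_{j=1}^np_je^{-|q_i-q_j|},\qquad
\dot p_i=\sum_{j\ne i}p_ip_je^{-|q_i-q_j|}\sign(q_i-q_j)-\frac{a_i}2 .
\end{equation}
This is \cite[Proposition 2.1]{CD} with $n$ peaks in place of two, and we take \eqref{sys} as our model. Amplitudes are allowed to vanish.

\begin{definition}
A solution of \eqref{sys} on $[0,T)$, with $q_1<\dots<q_n$ on this interval, has a \emph{total collision} at $T<\infty$ if $q_n-q_1\to0$ as $t\to T$. Its control is \emph{time-optimal} if no admissible control gives an earlier total collision from the same initial point.
\end{definition}

For $n=2$ this is the problem of \cite{CD}, without the restriction $a_1=-a_2$. Our main result concerns $n=3$.

\begin{thm}\label{main}
Let $\alpha>0$, $L>0$ and $d\ne0$. For every sufficiently large $D$ there are a number $\alpha_*$ and a neighbourhood $U\subset\mathbb R^6$ of the point
\begin{equation}\label{data}
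q=(-D,d,D),\qquad p=(-L,0,L)
\end{equation}
with the following property. If $\alpha_1=\alpha_3=\alpha$, $\alpha_2\ge\alpha_*$ and the initial point lies in $U$, then a time-optimal control exists. For every time-optimal control, with collision time $T$, there are $t_*\in(0,T)$ and a strictly monotone sequence $t_j\to t_*$ such that
\[
a_2=(-1)^j\alpha_2\quad\text{a.e. between }t_j\text{ and }t_{j+1},\qquad j=1,2,\dots
\]
Moreover, $|a_2|\le\alpha_2/2$ a.e. on an interval adjacent to $t_*$ from the other side.
\end{thm}

The number of peaks in Theorem \ref{main} cannot be lowered.

\begin{thm}\label{two}
Let $n=2$ and $\alpha_1,\alpha_2>0$. For every initial point a time-optimal control exists. Every time-optimal control agrees a.e. with a piecewise constant control which has finitely many switchings and satisfies $|a_1|=\alpha_1$, $|a_2|=\alpha_2$.
\end{thm}

\begin{rem}
The wave defined by \eqref{data} is a two-peakon. If the middle force is removed, a constant control is optimal for it, see Remark \ref{const}. We do not know whether chattering occurs for three equal bounds, or when the goal is the first collision of some pair among three peaks. Our proof gives no explicit value of $\alpha_*$.
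\end{rem}

\section{Controllability of the total collision}

In this section we reduce the system and prove the existence part of Theorem \ref{main}. For $n=3$ write
\[
b_+=-\frac{a_3}2,\qquad b_-=\frac{a_1}2,\qquad w=-\frac{a_2}2,\qquad \sigma=q_2,\qquad v=\dot q_2,
\]
and introduce
\begin{gather*}
\xi_+=e^{q_3}-e^{q_2},\qquad \xi_-=e^{-q_1}-e^{-q_2},\qquad \pi_+=p_3e^{-q_3},\qquad \pi_-=-p_1e^{q_1},\\
P_\pm=\pi_\pm\xi_\pm,\qquad r_\pm=e^{\pm\sigma}/\xi_\pm .
\end{gather*}
Quantities of the type $\xi_\pm$ appear in \cite{CK} as invariants of particles of zero amplitude. Note that $r_+=(e^{q_3-q_2}-1)^{-1}$ and $r_-=(e^{q_2-q_1}-1)^{-1}$. Thus $(r_\pm,P_\pm,v)$ are coordinates on the state space modulo translations.

\begin{proposition}\label{red}
Along solutions of \eqref{sys},
\begin{equation}\label{xipi}
\dot\xi_\pm=\pi_\pm\xi_\pm(\xi_\pm+2e^{\pm\sigma}),\qquad
\dot\pi_\pm=-(\xi_\pm+e^{\pm\sigma})\pi_\pm^2+\frac{b_\pm}{\xi_\pm+e^{\pm\sigma}} .
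\end{equation}
With $G_\pm=P_\pm^2r_\pm-b_\pm r_\pm/(1+r_\pm)$, we also have $\frac d{dt}\ln\xi_\pm=P_\pm(1+2r_\pm)$ and
\begin{equation}\label{five}
\frac d{dt}\ln r_\pm=\pm v-P_\pm(1+2r_\pm),\qquad \dot P_\pm=b_\pm+G_\pm,\qquad \dot v=w-G_++G_- .
\end{equation}
\end{proposition}

\begin{proof}
The terms containing $p_1$ and $p_2$ cancel in
\[
\dot\xi_+=e^{q_3}\dot q_3-e^{q_2}\dot q_2=\pi_+(e^{2q_3}-e^{2q_2}),\qquad
\dot\pi_+=e^{-q_3}(\dot p_3-p_3\dot q_3)=e^{-q_3}(b_+-p_3^2).
\]
The reflection $u(x)\mapsto-u(-x)$ gives the equations with the minus sign. This proves \eqref{xipi}, and the formulas for $\ln\xi_\pm$, $\ln r_\pm$ and $P_\pm$ follow from it. Finally, $p_1+p_2+p_3=v+P_+-P_-$, and the derivative of the left-hand side is $w+b_+-b_-$.
\end{proof}

For $n=2$ the same formulas hold after the peaks $2,3$ are renamed $1,2$ and all quantities with the index $-$ are deleted.

\begin{proposition}\label{exist}
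Let $n\in\{2,3\}$. If a total collision can be reached from a given point, then a time-optimal control exists.
\end{proposition}

\begin{proof}
The matrix $E(q)$ is positive definite with unit diagonal, so $|\dot q_i|\le\sqrt{2H}$. Since $\dot H=-\frac12\sum a_i\dot q_i$, the positions and velocities are bounded on bounded time intervals, uniformly in the control.

Take a minimizing sequence with collision times $T_k\to T$. By \eqref{xipi}, $\dot\pi_\pm\le-c\pi_\pm^2+C$ with $c,C>0$ independent of $k$. Hence $\pi_\pm$ is bounded above. It is also bounded below on $[0,T-\delta]$ for each $\delta>0$, because a sufficiently negative value would force blow-up within time $\delta$. On this interval $\xi_\pm$ therefore stays away from zero. All amplitudes are bounded there, since their sum and the outer ones are.

A subsequence of the trajectories converges locally uniformly on $[0,T)$, and the controls converge weakly-$*$. The limit solves \eqref{sys} and keeps the peaks ordered. The inequality $q_n-q_1\le C(T_k-t)$ passes to the limit and gives a total collision at $T$.
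\end{proof}

System \eqref{sys} is invariant under $(q,p,a)(t)\mapsto(q,\kappa p,\kappa^2a)(\kappa t)$ for $\kappa>0$. In the proof of Theorem \ref{main} we may therefore take $\alpha=2$, that is,
\[
|b_\pm|\le1,\qquad |w|\le M:=\alpha_2/2 .
\]
The next proposition says that a strong middle force completes the collision almost as soon as the outer peaks have been stopped.

\begin{proposition}\label{upper}
For every $D>|d|$ there are a neighbourhood $U_D$ of \eqref{data} and a number $M_D$ such that, if $M\ge M_D$, a total collision can be reached from each point of $U_D$ before time $L$.
\end{proposition}

\begin{proof}
We first steer the point \eqref{data}. Take $b_\pm=-1$ and $w=0$. Then $p_2=0$, $p_1=-p_3$, $q_1=-q_3$ and $\dot p_3=-1-p_3^2e^{-2q_3}$. While $p_3>0$, both $\xi_\pm$ increase and there is no collision. So at some time $t_1<L$ we have $\pi_\pm<0$.

From now on let $b_\pm=0$. For $\omega_\pm=-1/\pi_\pm>0$, equations \eqref{xipi} become
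\begin{equation}\label{omega}
\dot\omega_\pm=-\xi_\pm-e^{\pm\sigma},\qquad \frac d{dt}\ln\xi_\pm=-\frac{\xi_\pm+2e^{\pm\sigma}}{\omega_\pm}.
\end{equation}
Any smooth function $\sigma$ with the correct value and slope at $t_1$ defines a trajectory as long as $\omega_\pm>0$. Its control $w$ is continuous and is read off from the last equation in \eqref{five}.

Fix $\theta>0$ such that $t_1+5\theta<L$ and $A_\pm:=\omega_\pm(t_1)-2\theta>0$. For small $h<\theta$ we have $h\xi_\pm(t_1)<\theta$, and we can choose $\sigma$ so that
\[
\Big|\int_{t_1}^{t_1+h}e^{\pm\sigma}\,dt-A_\pm\Big|<\theta .
\]
Indeed, it suffices to smooth the step function with $e^\sigma=2A_+/h$ on the first half of the interval and $e^{-\sigma}=2A_-/h$ on the second. As $\xi_\pm$ decreases, \eqref{omega} shows that $\omega_\pm$ stays positive and that $\omega_\pm(t_1+h)<3\theta$. The same bounded control carries a small closed ball around \eqref{data} into a compact set of states with $0<\omega_\pm<3\theta$.

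From such a state we let $p_2$ go linearly to zero during a time $h'<\theta$. If $h'$ is small, the other five equations of \eqref{sys} keep the state in a compact set where $0<\omega_\pm<3\theta$. The required control $w$ is bounded uniformly over the ball.

Finally we set $w=0$. Then $p_2$ stays zero and $p_1+p_3$ is constant. Since $\dot\omega_++\dot\omega_-\le-2$, the solution ceases to exist within a further time $3\theta$, say at $T<L$. If one of $p_1,p_3$ were bounded, both would be, and the solution would continue past $T$. Hence both $\omega_\pm$ tend to zero, and $\omega_\pm\le C(T-t)$. By \eqref{omega}, both $\xi_\pm$ tend to zero.
\end{proof}

\section{Time-optimal control}

This section completes the proof of Theorem \ref{main}. The mechanism is as follows. The outer forces need a time close to $L$ to stop the outer peaks, and meanwhile the middle peak has to wait. By \eqref{five}, its approach to either neighbour slows down the braking of that neighbour. So it has to stay at a point of balance between them, and this is a singular arc.

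We use the Pontryagin principle \cite{AS} in the following form. A time-optimal trajectory of a smooth control system has a nonzero solution of the adjoint equation for which the control minimizes the Hamiltonian at a.e. time. If the target is a submanifold, the final covector annihilates its tangent space.

Consider a time-optimal control with collision time $T$. Its restriction to $[0,T']$, $T'<T$, is time-optimal between its endpoints for system \eqref{five}. We normalize the covectors at $t=0$ and let $T'\to T$ along a subsequence. This gives a covector $\lambda=(\mu_\pm,\nu_\pm,\phi)$ on $[0,T)$, dual to $(-\ln r_\pm,P_\pm,v)$, with $|\lambda(0)|=1$. The Hamiltonian is
\[
\sum_\pm\Big[\mu_\pm\big(P_\pm(1+2r_\pm)\mp v\big)+\nu_\pm(b_\pm+G_\pm)\Big]+\phi\,(w-G_++G_-).
\]
With the notation
\[
W_\pm=2\mu_\pm P_\pm+(\nu_\pm\mp\phi)\Big(P_\pm^2-\frac{b_\pm}{(1+r_\pm)^2}\Big),
\]
the adjoint equations read
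\begin{equation}\label{adj}
\dot\mu_\pm=r_\pm W_\pm,\qquad
\dot\nu_\pm=-\mu_\pm(1+2r_\pm)-2r_\pm P_\pm(\nu_\pm\mp\phi),\qquad
\dot\phi=\mu_+-\mu_- .
\end{equation}
In particular $\ddot\phi=r_+W_+-r_-W_-$. The minimum condition gives
\begin{equation}\label{bang}
w=-M\sign\phi,\qquad b_\pm=-\sign(\nu_\pm\pm r_\pm\phi)
\end{equation}
a.e. where the arguments of $\sign$ are nonzero.

We first introduce a function $s$ which measures the distance from the point of balance.

\begin{lemma}\label{local}
Let $M\ge1$. Suppose that on some interval $b_\pm=-1$, $r_\pm\le1$, $|P_\pm|+|\lambda|\le\Lambda$ and $W_\pm\ge1/\Lambda$. Put
\[
s=\frac12\ln\frac{r_+W_+}{r_-W_-},\qquad r=r_++r_- .
\]
Then $\dot s$ is locally Lipschitz, and with $C=C(\Lambda)$,
\begin{gather}
\ddot\phi=2\sqrt{r_+r_-W_+W_-}\,\sinh s,\label{phis}\\
|\dot s-v|\le C(1+r|v|),\qquad |\ddot s-w|\le C(1+|v|+rM+rv^2).\label{sdd}
\end{gather}
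\end{lemma}

\begin{proof}
Formula \eqref{phis} restates $\ddot\phi=r_+W_+-r_-W_-$. By \eqref{five} and \eqref{adj}, the vector $Z=(r_\pm,P_\pm,\lambda)$ satisfies $\dot Z=F_0(Z)+vF_1(Z)$. Here $F_0$ is smooth up to $r_\pm=0$, and $F_1=r_+\partial_{r_+}-r_-\partial_{r_-}$. Therefore
\[
\dot s=A(Z)+v\big(1+A_1(Z)\big),\qquad A_1=\tfrac12F_1\ln(W_+/W_-).
\]
The functions $A,A_1$ are smooth with bounded derivatives, and $A_1$, $F_1A_1$ are $O(r)$. A second differentiation, with $\dot v=w+O(1)$, gives \eqref{sdd}.
\end{proof}

The next lemma is a version of the classical junction theorem \cite{KKM,MP} which assumes no regularity of the control.

\begin{lemma}\label{junction}
Suppose that the assumptions of Lemma \ref{local} and the inequality $|\ddot s-w|\le M/2$ hold near a time $t_*\in(0,T)$. Let $\phi$ vanish identically on an interval adjacent to $t_*$ from one side, but on no interval adjacent to it from the other. Then the control behaves near $t_*$ as described in Theorem \ref{main}.
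\end{lemma}

\begin{proof}
The relations used below are invariant under time reversal, so assume that $\phi=0$ to the left of $t_*$. There $s=0$, hence $|w|\le M/2$. The functions $\phi,\dot\phi,s,\dot s$ vanish at $t_*$. For $Q=s\dot\phi-\dot s\phi$, equations \eqref{bang} and \eqref{phis} give
\[
\dot Q=s\ddot\phi-\phi\ddot s\ge\tfrac M2|\phi| .
\]
Thus $Q>0$ to the right of $t_*$, and the zeros of $\phi$ there are simple.

If $\phi>0$ on an interval $(t_*,t_*+\delta)$, we get in turn $\ddot s<0$, $s<0$, $\ddot\phi<0$ and $\phi<0$, which is absurd. The case $\phi<0$ is symmetric. So the zeros form a sequence decreasing to $t_*$, and $\phi$ changes sign at each of them.
\end{proof}

The following lemma will produce the singular arc. Its proof uses the elementary inequality
\begin{equation}\label{interp}
\sup_I|f|+h\sup_I|f'|\le C\Big(\frac1h\int_I|f|+h\int_I|f''|\Big),
\end{equation}
valid on any interval $I$ of length $h$.

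\begin{lemma}\label{core}
For every $\Lambda\ge1$ there is $K_0$ with the following property. Let $K\ge K_0$ and let $s,\Phi\in W^{2,\infty}(0,K)$ satisfy
\[
\Phi''=g\sinh s,\qquad \frac1\Lambda\le g\le\Lambda,\qquad |s''|\le2,\qquad \Phi s''\le-\frac12|\Phi|,\qquad \int_0^Ke^{|s|}\le\Lambda K .
\]
Then $\Phi$ vanishes identically on some subinterval.
\end{lemma}

\begin{proof}
Constants depend only on $\Lambda$. Put $\ell=\ln K$. By Jensen's inequality, $\int_I|s|\le C\ell$ on unit intervals $I$, so \eqref{interp} gives $|s|+|s'|\le C\ell$.

On an interval where $\Phi\ne0$, the function $s''$ has one sign and $|s''|\ge\frac12$. Such an interval has length at most $C\ell$. We can therefore divide $[0,K]$ into intervals of length at most $C\ell$, each containing two zeros of $\Phi$ and hence a zero of $\Phi'$. Since $\int_0^K|\Phi''|\le CK$, it follows that
\[
\int_0^K|\Phi'|\le C\ell K,\qquad \int_0^K|\Phi|\le C\ell^2K .
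\]
The function $Q=s\Phi'-s'\Phi$ thus satisfies $\int_0^K|Q|\le C\ell^3K$. Also
\begin{equation}\label{Q}
Q'=gs\sinh s-\Phi s''\ge c\,(s^2+|\Phi|).
\end{equation}
As $Q$ is monotone, $|Q|\le C\ell^3$ on $[K/3,2K/3]$. By \eqref{Q}, there is an interval of length $2$ on which the integral of $s^2+|\Phi|$ is at most $C\ell^3/K$. Translate it to $[-1,1]$ and set
\[
Y(\rho)=\int_{-\rho}^{\rho}(s^2+|\Phi|),\qquad \tfrac12\le\rho\le1 .
\]
For large $K$ we have $Y\le1$. Suppose that $Y(\frac12)>0$. Put $h=Y(\rho)^{1/5}$ and let $I\subset[-\rho,\rho]$ be any interval of length $h$. Then $h^{-1}\int_I|s|\le h^2$, so \eqref{interp} gives $|s|\le Ch^2$ and $|s'|\le Ch$ on $I$. Consequently $|\Phi''|\le Ch^2$. Since $h^{-1}\int_I|\Phi|\le h^4$, a second use of \eqref{interp} gives $|\Phi'|\le Ch^3$.

At the points $\pm\rho$ we have $s^2+|\Phi|\le Y'(\rho)$. Hence \eqref{Q} yields
\[
c\,h^5\le Q(\rho)-Q(-\rho)\le C\big(h^3\sqrt{Y'(\rho)}+hY'(\rho)\big).
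\]
It follows that $Y'\ge ch^4$, that is, $(Y^{1/5})'\ge c$ on $[\frac12,1]$. This contradicts $Y(1)\le C\ell^3/K$ for large $K$. Hence $Y(\frac12)=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Take $U_D$ and $M_D$ from Proposition \ref{upper}. We may assume that $M_D\ge D$ and that $U_D$ lies within distance $\eps:=e^{-D}$ of \eqref{data}. For $M\ge M_D$ and data in $U_D$, optimal controls exist by Proposition \ref{exist}, and $T\le L$.

Suppose the theorem fails. Then there is a sequence $D\to\infty$, with bounds $M\ge M_D$, data in $U_D$, and time-optimal controls which do not have the stated form. We suppress the index of the sequence and freely pass to subsequences. The symbols $o(1)$, $O(\cdot)$ and $\asymp$ refer to this sequence. Initially,
\begin{equation}\label{init}
P_\pm=L+O(\eps),\qquad \eps\xi_\pm=1+o(1),\qquad \sigma=d+o(1),\qquad v=o(1).
\end{equation}

\emph{Step 1. Bounds on the trajectory.} By \eqref{five},
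\begin{equation}\label{loss}
\frac d{dt}(P_\pm+t)=P_\pm^2r_\pm+\frac{1+b_\pm+r_\pm}{1+r_\pm}\ge P_\pm^2r_\pm+\frac{1+b_\pm}2\ge0 .
\end{equation}
Since $\xi_\pm\to0$ as $t\to T$, each $P_\pm$ is negative at times arbitrarily close to $T$. Therefore $L-C\eps\le P_\pm+t\le T\le L$ on $[0,T)$. Thus $T\to L$ and $P_\pm=L-t+O(\eps)$. Integrating \eqref{loss}, we obtain for every fixed $L'<L$
\begin{equation}\label{L1}
\int_0^{L'}r_\pm\,dt\le C\eps,\qquad \int_0^{L'}(1+b_\pm)\,dt\le C\eps .
\end{equation}
The equation for $\ln\xi_\pm$ shows that
\begin{equation}\label{rr}
r_\pm(t)\asymp\eps e^{\pm\sigma(t)}\qquad\text{whenever }\int_0^t(r_++r_-)\le1 .
\end{equation}
In particular $\int_0^{L'}e^{|\sigma|}\,dt\le C$.

\emph{Step 2. The limit of the covectors.} We may assume that $\lambda(0)$ converges to a unit vector. Let $\bar\lambda$ be the solution of \eqref{adj} with $r_\pm=0$ which starts from this vector. By Gronwall's inequality,
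\begin{equation}\label{conv}
|\lambda(t)-\bar\lambda(t)|\le o(1)+C\int_0^t(r_++r_-)
\end{equation}
as long as the integral is at most $1$. So $\lambda\to\bar\lambda$ uniformly on each $[0,L']$.

We claim that $\bar\phi=0$. Otherwise $w$ is constant and equal to $\pm M$ on a fixed subinterval of $(0,L)$. Test the equation $\ddot\sigma=w-G_++G_-$ against a bump function supported there. By Step 1 we get $M\le C$, which is false. Hence $\bar\mu_+=\bar\mu_-=\mu$ is a constant, and
\[
\bar\nu_\pm(t)=B_\pm+\mu(L-t),\qquad (\mu,B_+,B_-)\ne0 .
\]
Moreover, $\bar\nu_\pm\ge0$ on $[0,L]$. Indeed, if $\bar\nu_\pm<0$ on an interval, then \eqref{bang} and the first bound in \eqref{L1} give $b_\pm=1$ on most of it, contradicting the second bound.

On any interval where $r_\pm\to0$ and $\lambda\to\bar\lambda$ uniformly and $\bar\nu_\pm\ge c>0$, we eventually have $b_\pm=-1$ and $W_\pm=\bar W_\pm+o(1)$. Here
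\[
\bar W_\pm(t)=\big(1+(L-t)^2\big)\big(B_\pm+\mu f(L-t)\big),\qquad f(z)=\frac{z(z^2+3)}{z^2+1}.
\]
Note that $f(0)=0$ and $f'(z)=(z^4+3)/(z^2+1)^2>0$. If $\mu<0$, then $B_\pm\ge|\mu|L>0$. So one of the following cases occurs.
\begin{itemize}
\item[(a)] $\mu>0$. Then $\bar\nu_\pm$ and $\bar W_\pm$ are positive on $J^*=[0,L/2]$. Put $J=[L/3,L/2]$.
\item[(b)] $\mu\le0$ and $B_+,B_->0$. Then $\bar\nu_\pm$ and $\bar W_\pm$ are positive on some interval $J^*=[L-2\delta,L]$. Put $J=[L-2\delta,L-\delta]$.
\item[(c)] $\mu=0$, one of $B_\pm$ is positive and the other is zero. Put $J=[L/3,L/2]$.
\end{itemize}

\emph{Step 3. A singular arc.} Fix a large $K$. In this step the constants do not depend on $K$, and all assertions hold far enough along the sequence, depending on $K$.

Since $\int_Je^{|\sigma|}\le C$, there is a subinterval of $J$ of length $K/\sqrt M$ on which the mean of $e^{|\sigma|}$ is at most $C$. Parametrize it by $\tau\in[0,K]$, with $d\tau=\sqrt M\,dt$, and denote $d/d\tau$ by a prime. Then
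\[
\sigma''=\frac wM+\frac{G_--G_+}M,\qquad \int_0^Ke^{|\sigma|}\,d\tau\le CK,\qquad \int_0^K|G_\pm|\,d\tau\le C\eps K .
\]
Jensen's inequality and \eqref{interp} on unit intervals give $|\sigma|+|\sigma'|\le C\ln K$. Hence, uniformly on the subinterval,
\begin{equation}\label{window}
r_\pm=o(1),\qquad |v|\le C\sqrt M\ln K,\qquad \sigma''=w/M+o(1).
\end{equation}

Consider case (c), say with $B_-=0<B_+$. Then $W_+\ge c$ and $W_-=o(1)$, while $r_-/r_+$ is bounded for fixed $K$. So $\ddot\phi>0$, and $\phi$ has at most two zeros. Thus $w=\pm M$ is constant on a $\tau$-interval of length $K/3$, across which $\sigma'$ changes by $K/3+o(1)$. This contradicts $|\sigma'|\le C\ln K$ for large $K$. Case (c) is excluded.

In cases (a) and (b), Lemma \ref{local} applies on the subinterval. By \eqref{rr}, \eqref{sdd} and \eqref{window},
\[
s=\sigma+O(1),\qquad s''=w/M+o(1).
\]
By \eqref{phis} and \eqref{rr}, the function $\Phi=M\phi/\eps$ satisfies $\Phi''=g\sinh s$ with $g\asymp1$. In view of \eqref{bang}, the assumptions of Lemma \ref{core} hold with $\Lambda$ independent of $K$. Taking $K\ge K_0$, we find an interval in $J$ on which $\phi=0$. There $s=0$, so $r_\pm\asymp\eps$. Let $t_0$ be an interior point of this interval.

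\emph{Step 4. The end of the singular arc.} Starting from $t_0$, move backwards in case (a) and forwards in case (b). Continue within $[0,T)$ as long as $\phi=0$ and $r_\pm\le\sqrt\eps$, and let $t_*$ be the time at which this stops.

The times $t$ between $t_0$ and $t_*$ belong to $J^*$ and satisfy $\int_0^t(r_++r_-)=o(1)$. At these times \eqref{conv} gives $\lambda=\bar\lambda+o(1)$, so $\nu_\pm\asymp1$, $b_\pm=-1$ and $W_\pm\asymp1$. Since $\ddot\phi=0$, we have $s=0$. Then \eqref{rr} and \eqref{sdd} give
\[
r_\pm\asymp\eps,\qquad |v|\le C .
\]
In particular $t_*<T$, because $r_\pm\to\infty$ at a total collision.

Suppose that $t_*>0$. By continuity, the same bounds on $\nu_\pm$, $W_\pm$, $r_\pm$ and $v$ hold near $t_*$, with slightly worse constants, and $b_\pm=-1$ there. So the constraint $r_\pm\le\sqrt\eps$ is not active at $t_*$, and $\phi$ vanishes on no interval adjacent to $t_*$ from the other side. Also $|\ddot s-w|\le C(1+\eps M)\le M/2$ near $t_*$. By Lemma \ref{junction} the control has the form stated in the theorem, contrary to our assumption.

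We are left with case (a) and $t_*=0$, so that $s(0)=\dot s(0)=0$. Let us pass to the limit in these two equations. By \eqref{init}, \eqref{five} and \eqref{adj}, at $t=0$ we have
\[
\frac{r_+}{r_-}\to e^{2d},\qquad \frac d{dt}\ln\frac{r_+}{r_-}\to0,\qquad W_\pm\to\bar W_\pm,\qquad \frac{dW_\pm}{dt}\to\frac{d\bar W_\pm}{dt}.
\]
Therefore
\[
e^{2d}=\frac{B_-+\mu f(L)}{B_++\mu f(L)},\qquad \frac{\mu f'(L)}{B_++\mu f(L)}=\frac{\mu f'(L)}{B_-+\mu f(L)} .
\]
As $\mu f'(L)>0$, the second equation gives $B_+=B_-$. The first then gives $d=0$, a contradiction.
\end{proof}

\section{Two peakons with independent controls}

We now prove Theorem \ref{two}. Write
\[
x=q_2-q_1,\quad S=p_1+p_2,\quad w=-\frac{a_1}2,\quad b=-\frac{a_2}2,\quad M=\frac{\alpha_1}2,\quad \beta=\frac{\alpha_2}2 .
\]
Define $y>0$ by $\cosh y=e^{x/2}$. Then $\dot y=\frac12(p_2-p_1)\tanh y$, and \eqref{sys} becomes
\begin{equation}\label{y}
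\ddot y=\tfrac14\tanh y\,\big(S^2\sech^2y+2(b-w)\big),\qquad \dot S=w+b .
\end{equation}
This system is smooth across $y=0$. A collision is the first zero $T$ of $y$, and $\dot y(T)\ne0$ by uniqueness.

\begin{proof}[Proof of Theorem \ref{two}]
\emph{Step 1. Existence and the final arc.} Unless a collision happens first, we can bring $S$ to zero using $w=b$. After that, $w=-b=\min(M,\beta)$ gives $\ddot y=-w\tanh y$, and every solution of this equation has a zero in the future. Proposition \ref{exist} provides an optimal control.

Fix an optimal control and apply the Pontryagin principle to \eqref{y} with target $\{y=0\}$. Let $(\eta_0,\eta_1,\eta_2)$ be dual to $(y,\dot y,S)$. Then $\eta_1(T)=\eta_2(T)=0$ and $\eta_0(T)\neq0$, while
\[
\dot\eta_1=-\eta_0,\qquad \dot\eta_2=-\tfrac12\eta_1S\tanh y\sech^2y .
\]
The switching functions of $w$ and $b$ are $\eta_2\mp\frac12\eta_1\tanh y$. Near $T$ we have $|\eta_1\tanh y|\asymp(T-t)^2$ and $\eta_2=O((T-t)^3)$. So neither switching function vanishes for $t<T$ close to $T$.

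It remains to show that the switching function of $w$ has only isolated zeros in $[0,T)$. The statement for $b$ then follows by the reflection $u(x)\mapsto-u(-x)$.

\emph{Step 2. Non-isolated zeros.} We use \eqref{five} and \eqref{adj} without the quantities indexed by $-$, and drop the index $+$. Thus $r=(e^x-1)^{-1}$ and $P=p_2/(1+r)$. The switching functions are $\phi$ and $(\nu+r\phi)/(1+r)$, and $\dot\phi=\mu$. They cannot both vanish on an interval, since the covector is nonzero.

Let $t_0$ be a non-isolated zero of $\phi$. Then $\mu(t_0)=0$, so $\nu(t_0)\ne0$ and $b=-\beta\sign\nu(t_0)$ near $t_0$. There
\[
\ddot\phi=2rP\dot\phi+\frac{r(\nu-\phi)}{(1+r)^2}\,(p_2^2-b),\qquad \dot p_2=p_1p_2e^{-x}+b .
\]
So $\dddot\phi$ is Lipschitz, and by Rolle's theorem $\phi,\dot\phi,\ddot\phi,\dddot\phi$ vanish at $t_0$. It follows that $p_2^2=b$ and $\dot p_2=0$ at $t_0$. Hence $b=\beta$, $\nu<0$, and at time $t_0$ the extremal lies on the manifold
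\[
\Sigma=\{\phi=\mu=0,\ p_2=\kappa,\ p_1=-\kappa e^x\},\qquad\text{where }\kappa^2=\beta .
\]
At points of $\Sigma$ we compute from \eqref{sys}
\begin{equation}\label{onS}
\dot x=\kappa(e^x-e^{-x})\ne0,\qquad \frac d{dt}(p_1e^{-x})=e^{-x}(w+\beta e^{2x}).
\end{equation}
Consequently, near $t_0$,
\begin{equation}\label{four}
\phi^{(4)}=A-Bw,\qquad B>0,\qquad A=-B\beta e^{2x}\ \text{ on }\Sigma .
\end{equation}
Here $A,B$ are smooth functions of the state and the covector, and $B=2\beta r|\nu|e^{-x}/(1+r)^2$ on $\Sigma$.

\emph{Step 3. There are no singular arcs.} Suppose that $\phi=0$ on an interval. Then the extremal stays in $\Sigma$ and $w=-\beta e^{2x}$. This function is strictly monotone, so $|w|<M$ inside the interval. Let $\zeta\ne0$ be a smooth function supported in its interior and small in $C^2$. We keep $P(t)$, and replace $p_2$ by $\kappa+\zeta$ and $b$ by $\beta-\zeta^2$. The equation for $P$ can be written as
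\[
\dot P=P\big(p_2+b/p_2-P\big).
\]
It still holds, because $p_2+b/p_2=2\kappa$ before and after the replacement. Define $r=p_2/P-1$, and then $v$ and $w$ from \eqref{five}.

The new trajectory is admissible and agrees with the old one outside the support of $\zeta$, so it is time-optimal too. Both its controls lie strictly inside their bounds on an interval. Both its switching functions then vanish there, which is impossible.

\emph{Step 4. Zeros do not accumulate.} Translate $t_0$ to $0$. Reversing time if necessary, assume that the zeros accumulate from the right. Put $k_\pm=BM\pm A$. These are Lipschitz functions of time, and $k_-(0)>0$. By \eqref{four},
\[
\phi^{(4)}=k_+\ \text{ on }\{\phi>0\},\qquad \phi^{(4)}=-k_-\ \text{ on }\{\phi<0\},\qquad \phi^{(4)}\le k_+-c\,\mathbf 1_{\{\phi<0\}}\ \text{ a.e.}
\]
If $k_+(0)<0$, then $\phi<0$ for small $t>0$, a contradiction.

Suppose next that $k_+(0)=0$, that is, $\beta e^{2x}=M$ at $t=0$. By \eqref{onS}, the vector field with $w=-M$ is tangent to $\Sigma$ at this point. Since $k_+=B(M-\beta e^{2x})$ on $\Sigma$ and $\dot x\ne0$, the derivative $\gamma$ of $k_+$ along that field is nonzero. We have $w=-M$ on $\{\phi>0\}$, and $w=A/B=-M+o(1)$ a.e. on $\{\phi=0\}$. Writing $N(t)$ for the measure of $\{\phi<0\}\cap[0,t]$, we obtain, as $t\to0$,
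\begin{equation}\label{kplus}
\dot k_+=\gamma+o(1)\ \text{ a.e. on }\{\phi\ge0\},\qquad k_+(t)=\gamma t+o(t)+O(N(t)).
\end{equation}
If $\gamma<0$, then $\dddot\phi(t)\le\gamma t^2/4+CtN(t)-cN(t)<0$ for small $t>0$, again a contradiction. So either $k_+(0)>0$, or $k_+(0)=0<\gamma$.

Fix a small zero $t_1>0$ of $\dot\phi$. Among the zeros of $\dot\phi$ in $(0,t_1]$, choose $\tau$ maximizing $|\phi(\tau)|/\tau$, and put $m=|\phi(\tau)|$. The maximum is attained and $m>0$, by Step 3 and since $\phi(t)/t\to0$. If $t'\le\tau$ is a zero of $\dot\phi$, the maximum of $|\phi|$ on $[0,t']$ is attained at a zero of $\dot\phi$. Hence
\begin{equation}\label{choice}
|\phi|\le mt'/\tau\quad\text{on }[0,t'] .
\end{equation}
Now $\int_0^\tau\phi^{(4)}\dot\phi=-\frac12\ddot\phi(\tau)^2\le0$. Let $\phi^+,\phi^-\ge0$ be the positive and negative parts of $\phi$. The integrand equals $k_+\frac d{dt}\phi^++k_-\frac d{dt}\phi^-$, and integration by parts gives
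\begin{equation}\label{energy}
k_+(\tau)\phi^+(\tau)+k_-(\tau)\phi^-(\tau)\le\int_0^\tau\big(\dot k_+\phi^++\dot k_-\phi^-\big)\le C\tau m .
\end{equation}
For small $t_1$ this is possible only if $\phi(\tau)=m$ and $k_+(0)=0<\gamma$. In that case $k_+(\tau)=\int_0^\tau\dot k_+$, so \eqref{kplus} and \eqref{energy} yield
\begin{equation}\label{last}
\int_0^\tau(m-\phi)\le CmN(\tau).
\end{equation}
Taylor's formula and the upper bound on $\phi^{(4)}$ give $\phi(t)\le Ct^5-cN(t)^4$. As $\phi(\tau)>0$, we get $N(\tau)\le C\tau^{5/4}$.

Finally, we claim that $\phi\le m/2$ on $[0,c\tau]$. If $\dot\phi$ has a zero in $[\tau/4,\tau/2]$, this follows from \eqref{choice}. Otherwise $\phi$ is strictly monotone on that interval. Since $N(\tau)\le C\tau^{5/4}$, it is positive on a subinterval of length $\tau/8$. There $0<\phi\le m$ and, by \eqref{kplus}, $\phi^{(4)}\ge c\tau$. A fourth order difference gives $m\ge c\tau^5$, and the claim follows from $\phi(t)\le Ct^5$.

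Thus \eqref{last} implies $c\tau\le C\tau^{5/4}$, which is false for small $t_1$. All zeros of $\phi$ are therefore isolated, and by Step 1 there are finitely many of them.
\end{proof}

We close by checking that the switchings in Theorem \ref{main} are caused by the third force.

\begin{rem}\label{const}
Let $n=2$, $\alpha_1=\alpha_2=\alpha$ and $p_1(0)+p_2(0)=0$, as for the outer peaks in \eqref{data}. Then the constant control $a_1=-\alpha$, $a_2=\alpha$ of \cite{CD} is time-optimal, even among independent controls.

Indeed, its trajectory $\bar y$ solves $\ddot{\bar y}=-\beta\tanh\bar y$. By \eqref{y}, any other trajectory satisfies $\ddot y\ge-\beta\tanh y$ while $y>0$. So $z=y-\bar y$ has zero initial data and satisfies $\ddot z+\beta gz\ge0$, where $g$ is the slope of the chord of $\tanh$ between $\bar y$ and $y$. By concavity, $g\le\tanh\bar y/\bar y$ while $y$ and $\bar y$ are positive. Sturm comparison with the positive function $\bar y$ shows that the Cauchy kernel of $d^2/dt^2+\beta g$ is nonnegative on that interval. Hence $y\ge\bar y$ there, and $y$ cannot vanish before $\bar y$ does.
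\end{rem}

\end{document}
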